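\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\s}{\mathcal S}
\newcommand{\A}{\mathcal A}
\newcommand{\OO}{\mathcal O}
\newcommand{\PP}{\mathcal P}
\newcommand{\cP}{\mathfrak P}
\newcommand{\cQ}{\mathfrak Q}
\newcommand{\bbe}{\mathbb E}
\newcommand{\bbr}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\spn}{\operatorname{sp}}

\title{\bf Memory, entropy and duality of distributionally robust Markov Decision Processes}
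\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what a player who cannot randomize achieves in a distributionally robust Markov Decision Process when the opponent has limited memory. For arbitrary closed ambiguity sets we give dynamic equations for the optimal value, accurate up to a small additive error and a polynomial factor in the number of memory states. For communicating stationary models with horizon $T$ and $e^{\alpha T}$ memory states, we obtain an exact formula for the limiting cost per stage in terms of a Bellman equation penalized by the Shannon entropy of the transitions. The formula interpolates between the $\mathrm{s}$- and $(\mathrm{s,a})$-rectangular values. It also gives the duality gap of a non-convex ambiguity set as a function of the controller's memory. For polyhedral models the limit is shown to exist without any communication assumption.
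\end{abstract}

{\bf Keywords:} Markov Decision Process, distributional robustness, rectangularity, duality gap, non-randomized policies, finite memory, entropy

\section{Introduction}

We start from the Markov Decision Process (MDP)
\begin{equation}\label{mdp}
\min_{\pi}\ \bbe^{\pi}\Big[\sum_{t=1}^T c_t(s_t,a_t,s_{t+1})\Big],
\end{equation}
with finite state space $\s$, finite action set $\A$, given initial state $s_1$, and costs scaled to $[0,1]$. In the distributionally robust version of \eqref{mdp} the controller faces an adversary, the nature, which picks the transition kernel $P_t$ from a nonempty closed ambiguity set $\PP_t$. We assume neither convexity nor rectangularity of $\PP_t$.

Three dynamic equations are attached to this model. Let $K(a,P)$ be the expected sum of the current cost and the next value function under action $a$ and kernel $P$, and let $\Delta_{\A}$ be the set of distributions on $\A$. The right hand sides of the three equations are the terms of
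\begin{equation}\label{three}
\max_{P\in\PP_t}\min_{a\in\A}K(a,P)\ \le\ \min_{\mu\in\Delta_{\A}}\max_{P\in\PP_t}\sum_a\mu(a)K(a,P)\ \le\ \min_{a\in\A}\max_{P\in\PP_t}K(a,P).
\end{equation}
The middle term defines the game formulation of Li and Shapiro \cite{LS}. They show that it is equivalent to the robust MDP over the $\mathrm{s}$-rectangular hull of $\PP_t$, a model studied in \cite{Tallec,WKR}. The left term defines its dual. The right term is the equation of \cite{Iyengar,Nilim} for the $(\mathrm{s,a})$-rectangular hull. The first inequality can be strict for non-convex sets, and the second is strict when the controller needs to randomize \cite[Examples 2.2 and 2.3]{LS}. Much of \cite{LS} is about conditions which close these two gaps.

Both gaps have the same cause: one player does not randomize, so the other can predict its move. However, to predict a history-dependent move one has to remember the history, and the history is random. The outer terms of \eqref{three} therefore presume an opponent with enough memory. Indeed, Wang, Si, Blanchet and Zhou \cite{WSBZ} show that the usual dynamic equations can fail for a non-randomized history-dependent controller facing a Markovian nature. This leaves the question of what the optimal value is, and how much memory it takes to open the gaps in \eqref{three}.

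The goal of this paper is to answer that question. Suppose that the model is stationary and communicating, the controller is non-randomized, and the nature has $e^{\alpha T}$ memory states, $\alpha>0$. We show that the optimal cost per stage converges to
\begin{equation}\label{formula}
\min_{\lambda\ge0}\big\{\lambda\alpha+\max(g,g_\lambda)\big\}.
\end{equation}
Here $g$ is the long-run cost of the game formulation, and $g_\lambda$ is determined by
\begin{equation}\label{intro-bell}
g_\lambda+w_\lambda(s)=\min_{a\in\A}\max_{P\in\PP}\Big\{\sum_{s'}P(s'|s,a)\big[c(s,a,s')+w_\lambda(s')\big]-\lambda H\big(P(\cdot|s,a)\big)\Big\},
\end{equation}
where $H$ is the Shannon entropy. A mirror image of \eqref{formula} gives the duality gap. Entropy plays no role in the statement of the problem. It enters because the nature has to store the outcomes of the transitions it has made random, and $\lambda$ is the price of that storage. In particular, its sign is opposite to the one used in entropy regularization (e.g., \cite{Savas}).

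The closest earlier results outside of robust MDPs concern repeated games. Neyman and Okada \cite{NO} and Gossner and Vieille \cite{GV} compute the value when one player has a limited amount of \emph{private} randomness and the opponent is unrestricted. Ben-Porath \cite{BP} and Neyman and Spencer \cite{NS} study how large an automaton must be to exploit another one. In our setting there is no private randomness. All randomness comes from the transitions, it is public, and both players influence its amount. That public randomness can act as a secret against an opponent with bounded storage is an idea of Maurer \cite{Maurer}. The random selection in Lemma \ref{lem-leader} is of the kind used by Ahlswede \cite{Ahlswede} for arbitrarily varying channels and by Kamp, Rao, Vadhan and Zuckerman \cite{KRVZ} for small-space sources.

The paper proceeds as follows. In Section \ref{sec-form} we formulate the two problems with finite memory and write them in a common form. In Section \ref{sec-dyn} we derive dynamic equations with one additional real state variable (Theorem \ref{th-dyn}). They require no assumption on the model.

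In Section \ref{sec-stat} we prove formula \eqref{formula} (Theorem \ref{th-main}) and apply it to rectangularity and duality. Without communication the formula can fail. In Section \ref{sec-multi} we show that for polyhedral models the limiting cost per stage still exists (Theorem \ref{th-limit}). In Section \ref{sec-soc} we specialize to the Optimal Control model.

Logarithms are natural, and $H(q)=-\sum_iq_i\log q_i$. We write $\spn(f)=\max f-\min f$, and $\conv X$ for the convex hull of $X$. We use the minimax theorem for bilinear functions on compact convex sets and the following two facts. If $Z_i\in[0,T]$ are independent and $p_i\ge0$, then by Hoeffding's inequality \cite{Hoeffding}, for $u>0$,
\begin{equation}\label{hoeff}
\Pr\Big\{\sum_ip_i(Z_i-\bbe Z_i)>u\Big\}\le\exp\Big(-\frac{2u^2}{T^2\sum_ip_i^2}\Big).
\end{equation}
In a zero-sum stochastic game with finitely many states and actions, the $n$-stage value divided by $n$ converges for every initial state (Bewley and Kohlberg \cite{BK}).

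\section{Distributionally robust MDP with finite memory}\label{sec-form}

\subsection{Primal and dual formulations}

At each stage the two players move simultaneously. A move of the nature is a kernel $P_t\in\PP_t$, and a move of the controller is a distribution on $\A$. The history consists of the past states, the past actions, and the past transition probabilities $P_i(\cdot|s_i,\cdot)$.

\begin{definition}[Finite memory]
A policy has $M$ memory states if it keeps a variable $z_t\in\{1,\dots,M\}$, with $z_1$ fixed, selects its move as a function of $(t,z_t,s_t)$, and computes $z_{t+1}$ as a function of $(t,z_t,s_t,a_t,s_{t+1})$.
\end{definition}

These functions are arbitrary, so only storage is limited. For $M=1$ we get the Markovian policies. Let $\Pi_M$ and $\Gamma_M$ be the sets of policies with $M$ memory states of the controller and the nature. Let $\widehat\Pi$ and $\widehat\Gamma$ be their sets of \emph{non-randomized} history-dependent policies. Denote the expected total cost by $J(\pi,\gamma)$. We study
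\begin{align}
\mathsf U_T(M)&:=\inf_{\pi\in\widehat\Pi}\ \sup_{\gamma\in\Gamma_M}J(\pi,\gamma),\label{primal}\\
\mathsf D_T(M)&:=\sup_{\gamma\in\widehat\Gamma}\ \inf_{\pi\in\Pi_M}J(\pi,\gamma).\label{dual}
\end{align}
Let $V_1(s_1)$ be the value of the game formulation, given by the middle term of \eqref{three}. Then $\mathsf U_T(M)-V_1(s_1)$ is the controller's loss from not randomizing. Interchanging the two operations in \eqref{dual} gives a problem with value $V_1(s_1)$ for every $M$ \cite[Proposition 2.3]{LS}. Hence $V_1(s_1)-\mathsf D_T(M)$ is a duality gap. Since $J$ is affine in each distribution $\pi_t(\cdot|z,s)$ separately, the infimum in \eqref{dual} can be restricted to non-randomized policies.

\subsection{A common form of the two problems}

Consider a game between a minimizing \emph{leader} and a maximizing \emph{follower}. It has a finite set $\OO$ of outcomes with $|\OO|\ge2$, costs $c_t:\s\times\OO\to[0,1]$, and maps $F_t:\s\times\OO\to\s$. The moves are taken from nonempty compact sets $X_t(s),Y_t(s)\subset[0,1]^{\OO}$. We require that the componentwise product $xy$ be a probability vector for all $x\in X_t(s)$ and $y\in Y_t(s)$.

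At stage $t$ the leader picks $x_t\in X_t(s_t)$ and the follower picks $y_t\in Y_t(s_t)$. An outcome $o_t$ is drawn from $x_ty_t$, the leader pays $c_t=c_t(s_t,o_t)$, and $s_{t+1}=F_t(s_t,o_t)$. A policy $\pi$ of the leader gives $x_t$ as a function of $(o_i,y_i)_{i<t}$. A policy $\gamma\in\Gamma_M$ of the follower gives $y_t$ as a function of $(t,z_t,s_t)$, and $z_{t+1}\in\{1,\dots,M\}$ as a function of $(t,z_t,s_t,o_t)$. Put
\[
\val_T(M):=\inf_\pi\sup_{\gamma\in\Gamma_M}J(\pi,\gamma).
\]
A memory with $|\OO|^T$ states can hold all outcomes, so $\val_T(M)$ is constant for $M\ge|\OO|^T$.

To recover the MDP, take $\OO=\A\times\s$ and $F_t(s,(a,s'))=s'$. Represent an action $a$ by the indicator vector of $\{a\}\times\s$, and a kernel $P$ at state $s$ by the vector $(P(s'|s,a))_{a,s'}$. If the controller leads, then $\val_T(M)=\mathsf U_T(M)$. If the nature leads and $c_t$ is replaced by $1-c_t$, then $\val_T(M)=T-\mathsf D_T(M)$. The common form also covers a controller restricted to any closed set of mixed actions, as in \cite{WSBZ}.

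For a probability vector $q$ on $\OO$ and $f:\s\to\bbr$, let
\[
K_t(s,q,f):=\sum_{o}q(o)\big[c_t(s,o)+f(F_t(s,o))\big].
\]
The value functions of the game with randomization are $V_{T+1}=0$ and
\begin{equation}\label{V}
V_t(s)=\min_{x\in\conv X_t(s)}\max_{y\in Y_t(s)}K_t(s,xy,V_{t+1})=\max_{y\in\conv Y_t(s)}\min_{x\in X_t(s)}K_t(s,xy,V_{t+1}).
\end{equation}
Fix finitely supported distributions $\mu_{t,s}$ on $X_t(s)$ and $\nu_{t,s}$ on $Y_t(s)$ whose means solve the two outer problems in \eqref{V}.

\section{Dynamic equations}\label{sec-dyn}

Define
\[
\ell_t:=-\log\big(x_t(o_t)y_t(o_t)\big),\qquad I_t:=\sum_{i<t}\ell_i .
\]
Since neither player randomizes, $e^{-I_t}$ is the probability of the observed sequence $(o_1,\dots,o_{t-1})$. Conditionally on the past, $\ell_t$ has mean $H(x_ty_t)$ and second moment at most $|\OO|$. Stopping times take values in $\{1,\dots,T+1\}$, and the event $\{\tau=t\}$ is determined before stage $t$.

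The next two lemmas show that the game changes its character when $I_t$ passes $\log M$. Before that time the follower can predict the leader.

\begin{lemma}\label{lem-follower}
Fix a policy $\pi$ of the leader. Suppose that the follower selects $y_t$ as a function of $(o_1,\dots,o_{t-1})$ before a stopping time $\tau$, and that $I_t<\log M$ whenever $t<\tau$. Then there is $\gamma\in\Gamma_M$ such that
\[
J(\pi,\gamma)\ge\bbe\Big[\sum_{t<\tau}c_t+V_\tau(s_\tau)\Big].
\]
\end{lemma}

\begin{proof}
At stage $t$, each outcome sequence of positive probability with $t<\tau$ has probability greater than $1/M$. So there are at most $M-1$ of them. Give each its own memory state, and send all other sequences to one remaining state. In that state let the follower play $y_t=\eta(t,s_t)$ for a table $\eta$. This defines a policy $\gamma^\eta\in\Gamma_M$.

Draw the entries $\eta(t,s)\sim\nu_{t,s}$ independently. The entries of stage $t$ are independent of the play before stage $t$, and hence of $x_t$. By \eqref{V}, the expected cost from $\tau$ on is at least $V_\tau(s_\tau)$. Thus the inequality holds on average over $\eta$, and therefore for some $\eta$.
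\end{proof}

Shortly after that time the leader can do as well as if it randomized. Let $\varepsilon\in(0,1]$ and $M\le|\OO|^T$, and put
\begin{equation}\label{param}
n:=T|\s||\OO|/\varepsilon,\qquad k:=\log(5n^4M),\qquad N:=\lceil3n^2\rceil,\qquad B:=\lceil k\rceil+1.
\end{equation}
Define the \emph{rounding} of a move $y$ by
\[
\hat y(o):=\min\big\{\lceil-N\log y(o)\rceil/N,\ B\big\},
\]
with $\hat y(o)=B$ if $y(o)=0$. An \emph{opening} of the leader consists of a stopping time $\tau$ and moves $x_t$, $t<\tau$, all determined by the past outcomes and the past roundings $\hat y_i$.

\begin{lemma}\label{lem-leader}
For every opening there is a policy $\pi$ of the leader which follows it before $\tau$, afterwards depends only on $\tau$ and the outcomes, and satisfies
\begin{equation}\label{leader}
\sup_{\gamma\in\Gamma_M}J(\pi,\gamma)\le\varepsilon+\sup_{\gamma\in\Gamma_M}\bbe^\gamma\Big[\sum_{t<\tau}c_t+V_\tau(s_\tau)+T\,\one\{\tau\le T,\ I_\tau<k\}\Big].
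\end{equation}
\end{lemma}

\begin{proof}
For every outcome sequence $\omega$ of length less than $T$, draw a table $\sigma_\omega$ with entries $\sigma_\omega(t,s)\sim\mu_{t,s}$. All entries of all tables are independent. If the opening stops after the sequence $\omega$, let $\pi$ play $x_t=\sigma_\omega(t,s_t)$ for $t\ge\tau$. We show that some realization of the tables satisfies \eqref{leader}.

Say that two policies in $\Gamma_M$ have the same type if they have the same memory updates and their moves have the same roundings. A type is specified by $TM|\s||\OO|\le Mn$ entries, each with $M(BN+1)$ possible values. We have $n\ge2$, $\log M\le n$, $B\le5n$ and $N\le4n^2$. Hence $M(BN+1)\le e^{n}(20n^3+1)\le e^{4n}$, and there are at most $e^{4Mn^2}$ types.

Let $\gamma$ and $\gamma'$ have the same type. After any outcome sequence, $\pi$ makes the same move against both. Their own moves differ by at most $1/N$ in each coordinate: either the logarithms differ by at most $1/N$, or both coordinates are at most $e^{-k}\le1/N$. The two laws of $(o_1,\dots,o_T)$ are therefore within $T|\OO|/N$ in total variation. Consequently, for every realization of the tables,
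\begin{equation}\label{net}
|J(\pi,\gamma)-J(\pi,\gamma')|\le T^2|\OO|/N\le\varepsilon/3.
\end{equation}

Fix one representative $\gamma$ of each type. Consider the sequences $\omega$ after which the opening stops against $\gamma$ with $\tau\le T$ and $I_\tau\ge k$. Their probabilities $p_\omega$ do not depend on the tables, and $\sum_\omega p_\omega^2\le e^{-k}$. Let $Z_\omega\in[0,T]$ be the expected cost from $\tau$ on, given $\omega$ and the tables. It depends on $\sigma_\omega$ only, so these variables are independent. The entries of stage $t$ are independent of the earlier play, so \eqref{V} gives $\bbe Z_\omega\le V_\tau(s_\tau)$. By \eqref{hoeff} and $\varepsilon/T\ge2/n$,
\[
\Pr\Big\{\sum_\omega p_\omega(Z_\omega-\bbe Z_\omega)>\varepsilon/3\Big\}\le\exp\Big(-\frac{8e^k}{9n^2}\Big)=e^{-40Mn^2/9}<e^{-4Mn^2}.
\]
Hence some realization avoids this event for all representatives. After the remaining sequences, those with $\tau\le T$ and $I_\tau<k$, bound the cost by $T$. Together with \eqref{net} this gives \eqref{leader}.
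\end{proof}

We now add a variable $b\in\bbr$ to the state. Let $W_{T+1}=0$. For $t=T,\dots,1$, let $W_t(s,b):=V_t(s)$ if $b\le0$, and for $b>0$ let
\begin{equation}\label{W}
W_t(s,b):=\inf_{x\in X_t(s)}\sup_{y\in Y_t(s)}\sum_{o:\,q(o)>0}q(o)\Big[c_t(s,o)+W_{t+1}\big(F_t(s,o),\,b+\log q(o)\big)\Big],\qquad q=xy.
\end{equation}
By backward induction, $W_t(s,\cdot)$ is nondecreasing and is at least $V_t(s)$.

\begin{theorem}\label{th-dyn}
Let $M\ge1$, $\varepsilon\in(0,1]$ and $n=T|\s||\OO|/\varepsilon$. Then
\[
W_1(s_1,\log M)\ \le\ \val_T(M)\ \le\ W_1\big(s_1,\log(14n^4M)\big)+\varepsilon .
\]
\end{theorem}

\begin{proof}
Let $\delta>0$. For the lower bound fix $\pi$, put $b_t=\log M-I_t$, and let $\tau$ be the first $t\le T$ with $b_t\le0$, or $T+1$ if there is none. By induction on $t$, the outcome sequence determines the follower's earlier moves, and hence $x_t$. Let the follower answer with a move $y_t$ within $\delta$ of the supremum in \eqref{W} at $(s_t,b_t)$. Then $\bbe[\sum_{t<\tau}c_t+V_\tau(s_\tau)]\ge W_1(s_1,\log M)-T\delta$, and Lemma \ref{lem-follower} applies.

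For the upper bound we can assume that $M\le|\OO|^T$. Consider the opening which keeps the counter
\[
b_1=k+1,\qquad b_{t+1}=b_t+\log x_t(o_t)-\hat y_t(o_t).
\]
It plays a move within $\delta$ of the infimum in \eqref{W} at $(s_t,b_t)$, and stops when $b_t\le0$. If $\hat y_t(o_t)=B$, then $b_{t+1}\le0$. Otherwise $b_{t+1}\le b_t-\ell_t$. In both cases $W_{t+1}(s_{t+1},b_{t+1})\le W_{t+1}(s_{t+1},b_t-\ell_t)$. Hence, against every follower,
\[
\bbe\Big[\sum_{t<\tau}c_t+V_\tau(s_\tau)\Big]\le W_1(s_1,k+1)+T\delta .
\]
Moreover $b_1-b_t\le I_t+T/N\le I_t+1$, so $\tau\le T$ implies $I_\tau\ge k$. It remains to apply Lemma \ref{lem-leader}, note that $k+1\le\log(14n^4M)$, and let $\delta\downarrow0$.
\end{proof}

\begin{remark}
In the lower bound, $e^{b_t}$ equals $M$ times the probability of the current history. Thus the follower divides its memory among the histories in proportion to their probabilities, and abandons a history once its share drops to one state. By the upper bound, any other use of the memory can be matched, up to $\varepsilon$, by this simple one with polynomially more states. \hfill$\square$
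\end{remark}

\section{Stationary setting}\label{sec-stat}

From now on the data do not depend on $t$.

\subsection{The entropy formula}

For $\lambda\ge0$ and $s\in\s$ consider the equations
\begin{align}
g+v(s)&=\min_{x\in\conv X(s)}\max_{y\in Y(s)}K(s,xy,v),\label{erg}\\
g_\lambda+w_\lambda(s)&=\min_{x\in X(s)}\max_{y\in Y(s)}\big\{K(s,xy,w_\lambda)-\lambda H(xy)\big\}.\label{erg-l}
\end{align}

\begin{assumption}\label{assum}
Equation \eqref{erg} has a solution $(g,v)$. For every $\lambda\ge0$ equation \eqref{erg-l} has a solution $(g_\lambda,w_\lambda)$, with $\spn(w_\lambda)$ bounded on bounded intervals of $\lambda$.
\end{assumption}

The assumption holds if either player can steer the state. For equations without the entropy term, one-sided conditions of this kind are given by Wang and Si \cite{WS}.

\begin{lemma}\label{lem-comm}
Each of the following conditions implies Assumption {\rm\ref{assum}}.
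\begin{itemize}
\item[{\rm(a)}] For every nonempty $E\subsetneq\s$ there are $s\in E$ and $x\in X(s)$ such that, for all $y\in Y(s)$, the next state is outside $E$ with positive probability.
\item[{\rm(b)}] For every nonempty $E\subsetneq\s$ there is $s\in E$ such that, for each $x\in X(s)$, some $y\in Y(s)$ puts the next state outside $E$ with positive probability.
\end{itemize}
\end{lemma}

\begin{proof}
The exit probability is nonnegative and linear in $x$, so both conditions persist when $X(s)$ is replaced by its convex hull. It therefore suffices to treat \eqref{erg-l}. By compactness, the exit probabilities in (a) or (b) can be taken to be at least some $\eta>0$.

For $\beta\in[1/2,1)$, let $w$ solve the discounted equation $w(s)=\min_x\max_y\{r+\beta p^\top w\}$. Here $r$ is the expected stage cost minus $\lambda H(xy)$, and $p$ is the law of the next state. Both $r$ and $(1-\beta)w(s)$ lie in $[-\lambda\log|\OO|,1]$, an interval of length $\rho=1+\lambda\log|\OO|$. Hence
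\[
\big|\min_x\max_y\,p^\top w-w(s)\big|\le2\rho .
\]
In case (a) order the states as $s^1,s^2,\dots$ by decreasing $w$, and in case (b) by increasing $w$. Put $d_i=|w(s^i)-w(s^1)|$. At the state provided for $E=\{s^1,\dots,s^i\}$, the last inequality gives $\eta d_{i+1}-d_i\le2\rho$. Thus $\spn(w)\le C\rho$, with $C$ independent of $\beta$ and $\lambda$. Any limit point of $\big((1-\beta)w(s_1),\,w-w(s_1)\big)$ as $\beta\uparrow1$ solves \eqref{erg-l}.
\end{proof}

Iterating \eqref{erg} and \eqref{erg-l} shows that $g$ and $g_\lambda$ are the limits per stage of the corresponding finite horizon values. It follows that they are unique, that $0\le g\le g_0\le1$, and that $g_\lambda$ is nonincreasing and Lipschitz in $\lambda$. It also follows that
\begin{equation}\label{span}
|V_t(s)-(T-t+1)g|\le\spn(v).
\end{equation}
For $\alpha>0$ define
\begin{equation}\label{phi}
\varphi(\alpha):=\min_{\lambda\ge0}\big\{\lambda\alpha+\max(g,g_\lambda)\big\}.
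\end{equation}
The minimum is attained in $[0,1/\alpha]$.

\begin{theorem}\label{th-main}
Suppose that Assumption {\rm\ref{assum}} holds, and let $\alpha>0$. There is a constant $C$, depending on the model and on $\alpha$, such that for all $T\ge2$,
\[
-C\,T^{2/3}\ \le\ \val_T\big(\lceil e^{\alpha T}\rceil\big)-T\varphi(\alpha)\ \le\ C\sqrt{T\log T}.
\]
The upper bound is achieved by a policy which observes only the outcomes, and not the moves of the follower.
\end{theorem}

\begin{proof}
Below, $C$ denotes constants independent of $T$ and of the policies.

\emph{Upper bound.} The leader does not see $I_t$. It uses its own accumulated cost as evidence that $I_t$ is large. Let $\lambda$ attain the minimum in \eqref{phi}, and put $\kappa=\max(g,g_\lambda)$. Take $\varepsilon=1$ and $M=\min\{\lceil e^{\alpha T}\rceil,|\OO|^T\}$ in \eqref{param}, so that $k\le\alpha T+C\log T$.

Let the leader play at each state a minimizer in \eqref{erg-l}. Against any follower, the variables
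\[
Z_t:=c_t-g_\lambda-\lambda\ell_t+w_\lambda(s_{t+1})-w_\lambda(s_t)
\]
have nonpositive conditional means and bounded conditional second moments. They are bounded above by a constant $R\ge1$. Since $e^u\le1+u+u^2$ for $u\le1$, the conditional mean of $e^{\theta Z_t}$ is at most $e^{C\theta^2}$ for $0<\theta\le1/R$. Take $\theta=R^{-1}\sqrt{(\log T)/T}$. By the maximal inequality for nonnegative supermartingales, there is a constant $C_1$ such that
\begin{equation}\label{tail}
\Pr\Big\{\max_{t\le T}\sum_{i<t}Z_i\ge C_1\sqrt{T\log T}\Big\}\le1/T.
\end{equation}

Stop the opening at the first $t\le T$ with
\[
\sum_{i<t}(c_i-\kappa)\ge\Theta:=\lambda k+\spn(w_\lambda)+C_1\sqrt{T\log T},
\]
and put $\tau=T+1$ if there is none. If $\tau\le T$ and $I_\tau<k$, then $\sum_{i<\tau}Z_i\ge\Theta-\lambda k-\spn(w_\lambda)$. By \eqref{tail} this event has probability at most $1/T$. On the other hand, \eqref{span} and $g\le\kappa$ give, on every path,
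\[
\sum_{t<\tau}c_t+V_\tau(s_\tau)\le T\kappa+\Theta+1+\spn(v)\le T\varphi(\alpha)+C\sqrt{T\log T}.
\]
The upper bound follows from Lemma \ref{lem-leader}.

\emph{Lower bound.} Write $\varphi=\varphi(\alpha)$ and $\lambda^*=(\varphi-g)/\alpha\ge0$. If $\lambda^*=0$, use Lemma \ref{lem-follower} with $\tau=1$. So let $\lambda^*>0$. For $\lambda<\lambda^*$ we have $\lambda\alpha+g<\varphi$. Hence, by \eqref{phi} and continuity,
\begin{equation}\label{line}
g_\lambda\ge\varphi-\lambda\alpha\qquad\text{for all }\lambda\in[0,\lambda^*].
\end{equation}
The follower adjusts the multiplier to the rate at which its memory fills. This is an approachability argument \cite{Blackwell}, carried out by online gradient steps \cite{Zinkevich}.

Fix $\pi$. Let $\tau$ be the first $t\le T$ with $I_t\ge\alpha T$, or $T+1$ if there is none. Split the stages into $m=\lceil T/L\rceil$ consecutive blocks of length at most $L=\lceil T^{1/3}\rceil$. Put
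\[
d_j:=\sum_{t\text{ in block }j,\ t<\tau}(\ell_t-\alpha),\qquad\zeta:=\frac1{L\sqrt m}.
\]
Let $\lambda_1=0$, and let $\lambda_{j+1}$ be the projection of $\lambda_j+\zeta d_j$ onto $[0,\lambda^*]$. At a stage $t<\tau$ of block $j$, the follower answers $x_t$ with a maximizer in \eqref{erg-l} for $\lambda=\lambda_j$. All these quantities are functions of the outcome sequence. By \eqref{erg-l} and \eqref{line}, the conditional mean of
\[
c_t-\varphi-\lambda_j(\ell_t-\alpha)+w_{\lambda_j}(s_{t+1})-w_{\lambda_j}(s_t)
\]
is nonnegative. The last two terms telescope within each block, so
\begin{equation}\label{blocks}
\bbe\sum_{t<\tau}(c_t-\varphi)\ge\bbe\sum_j\lambda_jd_j-Cm.
\end{equation}

For $\lambda\in[0,\lambda^*]$ we have $(\lambda_{j+1}-\lambda)^2\le(\lambda_j-\lambda)^2+2\zeta(\lambda_j-\lambda)d_j+\zeta^2d_j^2$. Summing over $j$ gives, on every path and for every such $\lambda$,
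\begin{equation}\label{ogd}
\sum_j\lambda_jd_j\ge\lambda\sum_jd_j-\frac{(\lambda^*)^2}{2\zeta}-\frac\zeta2\sum_jd_j^2 .
\end{equation}
If $\tau\le T$, then $\sum_jd_j=I_\tau-\alpha(\tau-1)\ge\alpha(T-\tau+1)$, and we take $\lambda=\lambda^*$. If $\tau=T+1$, we take $\lambda=0$. In both cases $\lambda\sum_jd_j\ge(\varphi-g)(T-\tau+1)$. Also $\bbe\, d_j^2\le CL^2$. Combining \eqref{span}, \eqref{blocks} and \eqref{ogd}, we obtain
\[
\bbe\Big[\sum_{t<\tau}c_t+V_\tau(s_\tau)\Big]\ge T\varphi-C\big(m+L\sqrt m\big)\ge T\varphi-CT^{2/3}.
\]
Lemma \ref{lem-follower} completes the proof.
\end{proof}

The function $\varphi$ is concave, and hence continuous, on $(0,\infty)$. Since $\val_T$ is monotone in $M$, it follows that $\val_T(M_T)/T\to\varphi(\alpha)$ whenever $T^{-1}\log M_T\to\alpha>0$.

\subsection{Rectangularity and duality}

We return to the MDP. Let $\cP_{s,a}:=\{P(\cdot|s,a):P\in\PP\}$. The product of these sets is the $(\mathrm{s,a})$-rectangular hull of $\PP$. Call the model \emph{communicating} if, under every kernel in this hull, the controller can reach each state from each other state.

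In that case every nonempty $E\subsetneq\s$ contains a state $s$ with an action $a$ such that $p(E)<1$ for all $p\in\cP_{s,a}$. Otherwise some kernel in the hull would make $E$ closed. Thus Lemma \ref{lem-comm}(a) applies when the controller leads, and Lemma \ref{lem-comm}(b) applies when the nature leads. In this subsection $g$ is the long-run cost of the game formulation, that is, of the $\mathrm{s}$-rectangular hull.

\begin{cor}\label{cor-primal}
Suppose that the model is communicating and $T^{-1}\log M_T\to\alpha>0$. Then the following holds.
\begin{itemize}
\item[{\rm(i)}] $\mathsf U_T(M_T)/T\to\varphi(\alpha)$, with $g_\lambda$ given by \eqref{intro-bell}.
\item[{\rm(ii)}] The limit equals $g_0$, the long-run cost of the $(\mathrm{s,a})$-rectangular hull, iff
\[
\alpha\ge\alpha^*:=\sup_{\lambda>0}\frac{g_0-\max(g,g_\lambda)}{\lambda}.
\]
Moreover, $\alpha^*\le\log|\s|$.
\item[{\rm(iii)}] If $0<h_1\le H(p)\le h_2$ for all $p\in\cP_{s,a}$ and all $(s,a)$, then
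\[
(g_0-g)\min\{1,\alpha/h_2\}\le\varphi(\alpha)-g\le(g_0-g)\min\{1,\alpha/h_1\}.
\]
\end{itemize}
\end{cor}

\begin{proof}
If $x$ represents the action $a$, then $H(xy)=H(P(\cdot|s,a))\le\log|\s|$. So \eqref{erg-l} becomes \eqref{intro-bell}, which gives (i). The choice $\lambda=0$ in \eqref{phi} yields $g_0$, and it is optimal iff $\alpha\ge\alpha^*$. Since $g_\lambda\ge g_0-\lambda\log|\s|$, we get (ii). For (iii), substitute $g_0-\lambda h_2\le g_\lambda\le g_0-\lambda h_1$ in \eqref{phi}.
\end{proof}

Under the condition in (iii), the two standard notions of rectangularity are thus the two ends of one scale. A non-randomized controller pays the $\mathrm{s}$-rectangular cost against a nature with subexponentially many memory states. It pays the $(\mathrm{s,a})$-rectangular cost once the memory rate reaches $\alpha^*$.

For the dual problem define $f_\lambda$ by
\[
f_\lambda+u_\lambda(s)=\max_{P\in\PP}\min_{a\in\A}\Big\{\sum_{s'}P(s'|s,a)\big[c(s,a,s')+u_\lambda(s')\big]+\lambda H\big(P(\cdot|s,a)\big)\Big\}.
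\]
Then $g-f_0$ is the duality gap per stage for Markovian policies, the case considered in \cite{LS}.

\begin{cor}\label{cor-dual}
Suppose that the model is communicating and $T^{-1}\log M_T\to\alpha>0$. Then
\begin{equation}\label{gap}
\lim_{T\to\infty}\frac{V_1(s_1)-\mathsf D_T(M_T)}{T}=\min_{\lambda\ge0}\big\{\lambda\alpha+\max(0,g-f_\lambda)\big\}.
\end{equation}
The limit equals $g-f_0$ for $\alpha\ge\log|\s|$. If some $P\in\PP$ has $H(P(\cdot|s,a))\ge h>0$ for all $(s,a)$, then the limit is at most $\alpha/h$.
\end{cor}

\begin{proof}
Let the nature lead, with costs $1-c$. The constants in \eqref{erg} and \eqref{erg-l} are then $1-g$ and $1-f_\lambda$, and Theorem \ref{th-main} gives \eqref{gap}. The second claim follows from $f_0\le g$ and $f_\lambda\le f_0+\lambda\log|\s|$. For the third, using $P$ at every stage shows that $f_\lambda\ge\lambda h$, and we take $\lambda=1/h$.
\end{proof}

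So a single kernel without deterministic transitions can take the place of convexity in the long run. The duality gap per stage then vanishes unless the controller has exponentially many memory states.

\begin{example}\label{ex-coin}
Let $\s=\A=\{0,1\}$ and $c(s,a,s')=\one\{a\ne s'\}$. The next state is $1$ with probability $p$, whatever $s$ and $a$ are. Let $h=H(\frac14,\frac34)\approx0.562$. In both cases below $g=\frac12$, and Assumption \ref{assum} holds with constant functions $v$ and $w_\lambda$.

If $p\in[\frac14,\frac34]$, then $g_\lambda=\frac34-\lambda h$. A non-randomized controller pays
\[
\varphi(\alpha)=\tfrac12+\tfrac14\min\{1,\alpha/h\}
\]
per stage. If $p\in[0,\frac14]\cup[\frac34,1]$, we have a repeated version of \cite[Example 2.2]{LS}. Then $f_\lambda=\frac14+\lambda h$, and the duality gap per stage is $\frac14\min\{1,\alpha/h\}$. \hfill$\square$
\end{example}

\section{Multichain setting}\label{sec-multi}

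Without Assumption \ref{assum}, no formula of the form \eqref{phi} can hold in general.

\begin{example}
Let the nature choose at the first stage between the first model of Example \ref{ex-coin} and an absorbing state with cost $\frac58$. The limiting cost per stage is $\max\{\frac58,\frac12+\frac14\min(1,\alpha/h)\}$. This is not concave in $\alpha$, whereas a minimum of affine functions is concave. \hfill$\square$
\end{example}

We show that the limit nevertheless exists for \emph{polyhedral} models, in which each $X(s)$ is finite and each $\conv Y(s)$ is a polytope. This covers \eqref{primal} when $\conv\PP$ is a polytope, and \eqref{dual} when $\PP$ is finite.

We first treat games with a budget. Consider a game with finitely many states and moves. At state $s$ the minimizer picks $x$, and then the maximizer, knowing $x$, picks $y$. The triple $(s,x,y)$ determines a cost $r$, a consumption $h\in[0,\bar h]$, and the law $p$ of the next state. Let $\psi:\bbr\to\bbr$ be bounded and Lipschitz. Put $G_T(s,0,b)=\psi(b)$, and for $t=1/T,2/T,\dots,1$ put
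\begin{equation}\label{G}
G_T(s,t,b)=\min_x\max_y\Big\{\frac rT+\sum_{s'}p(s')\,G_T\Big(s',t-\frac1T,b-\frac hT\Big)\Big\}.
\end{equation}

\begin{lemma}\label{lem-fluid}
For all $s$ and $b$, the sequence $G_T(s,1,b)$ converges as $T\to\infty$.
\end{lemma}

The proof doubles the variables, as in the theory of viscosity solutions \cite{CL} (see \cite{CLS} for uses of that theory in repeated games). Here the state moves on a faster time scale than $(t,b)$ and need not mix. We deal with this by means of a subgame built from the two limits being compared.

\begin{proof}
The functions $G_T$ are uniformly bounded and inherit the Lipschitz constant of $\psi$ in $b$. The first step of \eqref{G} changes them by $O(1/T)$. The recursion is nonexpansive, so the same is true of every step. After linear interpolation in $t$ they are therefore equi-Lipschitz in $z=(t,b)\in[0,1]\times\bbr$.

By the Arzel\`a--Ascoli theorem, it suffices to prove that $G\le G'$ for any two locally uniform subsequential limits $G$ and $G'$. Both equal $\psi$ at $t=0$. For $t>0$, passing to the limit in \eqref{G} gives
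\begin{equation}\label{harm}
G(s,z)=\min_x\max_y\ p^\top G(\cdot,z),
\end{equation}
and likewise for $G'$.

\emph{Step 1: doubling of variables.} Suppose that $G>G'$ at some point. Let
\[
\Phi(z,z'):=\frac{\|z-z'\|^2}{2\epsilon}+\eta t+\delta\sqrt{1+b^2}.
\]
Choose $\eta,\delta>0$, with $\delta\bar h<\eta$, so small that the supremum of $G(s,z)-G'(s,z')-\Phi(z,z')$ over $(s,z,z')$ exceeds a positive constant independent of $\epsilon$. The supremum is attained at some pair $z_0=(t_0,b_0)$, $z_0'=(t_0',b_0')$, and $\|z_0-z_0'\|=O(\sqrt\epsilon)$. If $t_0=0$ or $t_0'=0$, the supremum would be $O(\sqrt\epsilon)$. So we can fix $\epsilon$ for which $t_0,t_0'>0$. Put
\[
u:=G(\cdot,z_0),\qquad u':=G'(\cdot,z_0'),\qquad(\mu,\lambda):=(z_0-z_0')/\epsilon ,
\]
and let $\s^*$ be the set of maximizers of $u-u'$. For every $s\in\s^*$ and every $z$,
\begin{align}
G(s,z)&\le u(s)+\Phi(z,z_0')-\Phi(z_0,z_0'),\label{touch1}\\
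G'(s,z)&\ge u'(s)-\Phi(z_0,z)+\Phi(z_0,z_0').\label{touch2}
\end{align}

\emph{Step 2: a subgame.} At $s\in\s^*$, call $x$ admissible if $\max_yp^\top u'=u'(s)$. Call a reply $y$ admissible if $p^\top u\ge u(s)$. By \eqref{harm}, admissible moves and replies exist. For an admissible pair we have $p^\top(u-u')\ge u(s)-u'(s)=\max(u-u')$. Hence $p$ is supported on $\s^*$, and
\begin{equation}\label{mart}
p^\top u=u(s),\qquad p^\top u'=u'(s).
\end{equation}
Since there are finitely many moves, there is $\kappa>0$ with the following two properties. An inadmissible reply has $p^\top u\le u(s)-\kappa$. An inadmissible $x$ has a reply with $p^\top u'\ge u'(s)+\kappa$.

Consider the subgame on $\s^*$ with admissible moves only and stage cost $r-\lambda h$. Fix $s^*\in\s^*$, and let $\chi_n$ be its $n$-stage value from $s^*$. If the maximizer's action is viewed as a map $x\mapsto y$, this is a finite stochastic game. By \cite{BK}, $\chi_n/n$ has a limit $\chi$.

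\emph{Step 3: $\chi>\mu$.} Let $0<\theta<\min(t_0,t_0')$. Let $T$ run through the subsequence defining $G$, and put $n=\lfloor\theta T\rfloor$. Start the game \eqref{G} at $s^*$ and at a grid point nearest to $z_0$. Let the maximizer play optimally for \eqref{G}, and let the minimizer play optimally for the $n$-stage subgame. Stop after $n$ stages, or right after the transition that follows the first inadmissible reply. Let $E$ be the event that such a reply occurs, and let $(\tilde s,\tilde z)$ be the final position. With sums taken over the stages played,
\[
u(s^*)\le\bbe\Big[\frac1T\sum r+G(\tilde s,\tilde z)\Big]+o(1).
\]
Below, $C$ does not depend on $\theta$ or $T$. On $E$, the expression in brackets is at most $u(\tilde s)+C\theta+o(1)$. Outside $E$ we have $\tilde s\in\s^*$, so by \eqref{touch1} and Taylor's formula the expression is at most
\[
u(\tilde s)+\frac1T\sum(r-\lambda h)-\theta(\mu+\eta-\delta\bar h)+C\theta^2+o(1).
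\]
By \eqref{mart} and the choice of $\kappa$, we have $\bbe\, u(\tilde s)\le u(s^*)-\kappa\Pr(E)$. Replacing the first inadmissible reply and all later ones by admissible replies gives a policy of the maximizer in the subgame. Hence $\bbe[\one_{E^c}\sum(r-\lambda h)]\le\chi_n+Cn\Pr(E)$. Altogether,
\[
0\le\theta(\chi-\mu-\eta+\delta\bar h)+C\theta^2+(C\theta-\kappa)\Pr(E)+o(1).
\]
For small $\theta$ the term with $\Pr(E)$ is nonpositive. Letting $T\to\infty$ and then $\theta\downarrow0$, we get $\chi\ge\mu+\eta-\delta\bar h>\mu$.

\emph{Step 4: $\chi\le\mu$.} Now use the subsequence defining $G'$ and start near $z_0'$. The minimizer plays optimally for \eqref{G}, and the maximizer plays optimally for the subgame. At the first inadmissible $x$, the maximizer replies so that $p^\top u'\ge u'(s)+\kappa$, and we stop after that transition. Let $E$ be this event. Then $\bbe\, u'(\tilde s)\ge u'(s^*)+\kappa\Pr(E)$. Outside $E$, inequality \eqref{touch2} gives
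\[
\frac1T\sum r+G'(\tilde s,\tilde z)\ge u'(\tilde s)+\frac1T\sum(r-\lambda h)-\theta\mu-C\theta^2-o(1).
\]
The other estimates of Step 3 hold with the inequalities reversed. We obtain
\[
0\ge\theta(\chi-\mu)-C\theta^2+(\kappa-C\theta)\Pr(E)-o(1),
\]
and so $\chi\le\mu$. This contradicts Step 3.
\end{proof}

\begin{theorem}\label{th-limit}
For every stationary polyhedral model and every initial state, there is a continuous nondecreasing function $\varphi$ on $(0,\infty)$ such that
\[
\val_T(M_T)/T\to\varphi(\alpha)\qquad\text{whenever}\qquad T^{-1}\log M_T\to\alpha>0 .
\]
It is the limit of $W_1(s_1,\alpha T)/T$, and $\varphi(\alpha)/\alpha$ is nonincreasing.
\end{theorem}

\begin{proof}
Write $V^n(s)$ and $W^n(s,b)$ for the functions \eqref{V} and \eqref{W} with $n$ stages to go. The function $W^T$ is the value of a perfect information game, which we call the $W$-game. In it the follower sees $x_t$, the budget decreases by $\ell_t$, and $V$ is paid when the budget runs out. The vertices of $\conv Y(s)$ belong to $Y(s)$, and $V^n$ is the value of the finite stochastic game played with these vertices. By \cite{BK} there are numbers $g(s)\in[0,1]$ with $\max_{n\le T}|V^n(s)-ng(s)|=o(T)$.

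Fix $0<\alpha<\alpha'$ and let $\delta=(\alpha'-\alpha)/3$. Define an auxiliary $T$-stage game as follows. After seeing $x$, the follower either picks a vertex $y$ or quits. If it picks $y$, the stage is played as usual and $H(xy)$ is consumed. If it quits at state $s$, then this stage and every later one costs $g(s)$ and consumes nothing. If the total consumption is $Z$, the terminal payment is
\[
T\psi(\alpha+\delta-Z/T),\qquad\psi(b):=\max\{-1,\min(0,b/\delta)\}.
\]
This payment is $0$ if $Z\le(\alpha+\delta)T$, and is $-T$ if $Z\ge(\alpha'-\delta)T$. Let $A_T$ be the value of the auxiliary game. By Lemma \ref{lem-fluid}, $A_T/T$ converges. We claim that
\begin{equation}\label{squeeze}
W^T(s_1,\alpha T)-o(T)\le A_T\le W^T(s_1,\alpha'T)+o(T).
\end{equation}

For the first inequality, let the follower use a $1$-optimal policy of the $W$-game with budget $\alpha T$. Let the leader use an optimal policy of the auxiliary game. Couple the two games as follows. When the follower picks $y_t$, draw a vertex $y_t^\circ$ with mean $y_t$, play it in the auxiliary game, and draw $o_t$ from $x_ty^\circ_t$. Given the past, $o_t$ has law $x_ty_t$, as the $W$-game requires. When the budget runs out, quit in the auxiliary game. The expected payoffs are at least $W^T(s_1,\alpha T)-1$ and at most $A_T$, respectively. The two payoffs differ by $o(T)$ unless $Z>(\alpha+\delta)T$.

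By concavity of $H$, the variables $H(x_ty_t^\circ)-\ell_t$ have nonpositive conditional means. Their second moments are bounded. By Doob's maximal inequality, their partial sums exceed $\delta T/2$ with probability $O(1/T)$. Before the last stage played, the sum of the $\ell_t$ is below $\alpha T$, and that stage consumes at most $\log|\OO|$. Hence $\Pr\{Z>(\alpha+\delta)T\}=O(1/T)$, and the first inequality follows.

For the second inequality, let the leader play optimally in the $W$-game with budget $\alpha'T$. Let the follower play optimally in the auxiliary game. Run both games together up to the first stage $\tau$ at which the budget has run out or the follower quits, with $\tau=T+1$ if there is none. Complete the auxiliary game with arbitrary moves of the leader. Since $W\ge V$, the nonnegative variable $S=\sum_{t<\tau}c_t+V^{T-\tau+1}(s_\tau)$ has mean at most $W^T(s_1,\alpha'T)$. If the budget has not run out, the auxiliary payoff is at most $S+o(T)$. If it has, then $I_\tau\ge\alpha'T$. In that case, outside an event of probability $O(1/T)$, the maximal inequality gives $Z\ge(\alpha'-\delta)T$, and the auxiliary payoff is at most $0\le S$. This proves \eqref{squeeze}.

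Let $\overline\varphi(\alpha)$ and $\underline\varphi(\alpha)$ be the upper and lower limits of $W^T(s_1,\alpha T)/T$. The costs are nonnegative, so $W^n$ is nondecreasing in $n$. With $T'=\lfloor\alpha T/\alpha'\rfloor$ we therefore have $W^{T'}(s_1,\alpha'T')\le W^T(s_1,\alpha T)$. Together with \eqref{squeeze}, this gives
\[
\overline\varphi(\alpha)\le\underline\varphi(\alpha')\le\frac{\alpha'}{\alpha}\,\underline\varphi(\alpha).
\]
Letting $\alpha'\downarrow\alpha$ shows that the limit $\varphi(\alpha)$ exists. The same inequalities give both monotonicity properties, and hence continuity. Finally, apply Theorem \ref{th-dyn} with $\varepsilon=1$, noting that $\log(14n^4)=o(T)$.
\end{proof}

\section{Optimal control model}\label{sec-soc}

In the Stochastic Optimal Control model of \cite[Section 6]{LS}, the state follows $s_{t+1}=F(s_t,a_t,\xi_t)$ and the stage cost is $c(s_t,a_t,\xi_t)$. The nature picks the law of the noise $\xi_t$ from a closed set $\cQ$ of distributions on a finite set $\Xi$. Suppose that both players observe the past noise and that the controller is non-randomized. This is the common form with $\OO=\A\times\Xi$, so Theorem \ref{th-dyn} applies, and Theorem \ref{th-limit} applies if $\cQ$ is a polytope. Under Assumption \ref{assum}, the limiting cost is \eqref{phi} with
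\begin{equation}\label{soc}
g_\lambda+w_\lambda(s)=\min_{a\in\A}\max_{Q\in\cQ}\Big\{\bbe_Q\big[c(s,a,\xi)+w_\lambda(F(s,a,\xi))\big]-\lambda H(Q)\Big\}.
\end{equation}
Here $g_0$ is the long-run value of the nested risk averse formulation.

\begin{example}
Consider the Average Value-at-Risk at level $j/|\Xi|$, for an integer $2\le j\le|\Xi|$, with the uniform reference distribution. Then $\cQ=\{Q:Q(\xi)\le1/j\text{ for all }\xi\}$. The function maximized in \eqref{soc} is convex in $Q$, and the vertices of $\cQ$ are the uniform distributions on $j$ points. Hence $g_\lambda=g_0-\lambda\log j$, and
\[
\varphi(\alpha)=g+(g_0-g)\min\{1,\alpha/\log j\}.
\]
If $g_0>g$, the nested formulation therefore gives the correct long-run cost exactly when the nature has at least $j^{T-o(T)}$ memory states. \hfill$\square$
\end{example}

\section{Conclusions}

The gap between the $\mathrm{s}$- and $(\mathrm{s,a})$-rectangular values and the duality gap of non-convex ambiguity sets are governed by one mechanism. A non-randomized player can be predicted until the information in the history exceeds the opponent's memory. From then on it can do as well as a randomized player. This leads to dynamic equations for general models, to an exact formula for communicating models, and to the existence of the limiting cost for all polyhedral models.

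Some questions remain open. The policies of Lemma \ref{lem-leader} come from a random selection and use very large tables, and we have not treated the case where both players have limited memory. We do not know whether the exponent $2/3$ in Theorem \ref{th-main} is sharp. Finally, Theorems \ref{th-dyn} and \ref{th-limit} let the controller observe past transition probabilities, as in \cite{LS}. Theorem \ref{th-main} shows that this does not affect the limit under Assumption \ref{assum}, but we have not proved the same for multichain models.

\end{document}
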